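# Simulating Order-Dependent Automata on Unordered Data Using Sum Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent model trained on multisets is seldom exactly invariant to input order, and the same is true of many streaming algorithms. We show that sum pooling can simulate any such model, provided it is deterministic and has finite memory. Consider an automaton with $s$ bits of memory that reads at most $k$ symbols from an alphabet of size $n$. The simulating network is randomized and has width polynomial in $s$ and $\log nk$. Its depth is $O(\log k/\log\log k)$, which is optimal. As consequences, (1) a recurrent model whose output changes by at most $\epsilon$ under reordering is within $11\epsilon$ of a stacked DeepSets model, and (2) every deterministic insertion-only streaming algorithm that approximates a function within $\epsilon$ yields a multi-pass linear sketch with error $20\epsilon$, which also supports deletions.

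## 1 Introduction

There are two common ways to compute a function of a multiset. One is to embed the elements and pool the embeddings. DeepSets (Zaheer et al., 2017) pools by addition. The multiset automata of DeBenedetto and Chiang (2020) pool by multiplying commuting matrices, which they show can be taken, approximately, to be complex and diagonal. Both models ignore order by construction.

The other way is to feed the elements to a recurrent model and encourage it to ignore their order, by training on random permutations (Murphy et al., 2019) or with a regularizer (DeBenedetto and Chiang, 2018; Cohen-Karlik et al., 2020). Such a model is only approximately invariant.

Is anything lost by insisting on pooling? Cohen-Karlik et al. (2020) and Ong and Veličković (2022) argue that recurrent aggregators can be more economical than sums. The diagonalization theorem of DeBenedetto and Chiang (2020) does not settle the question, because it needs exact commutativity and can add exponentially many states.

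The question also arises for data streams. Algorithms that support deletions can, under suitable hypotheses, be converted into linear sketches (Ganguly, 2008; Li et al., 2014). Those proofs use the fact that an update can be undone. We know of no such conversion for approximation algorithms that only accept insertions.

In this paper, we give one, with no algebraic assumption on the automaton. Say that an automaton *confuses* two multisets if some orderings of them lead to the same state. We prove that a few layers of sum pooling can find a multiset that is at most ten confusions away from the input. The number ten does not depend on the automaton, the alphabet, or the input size. Sections 4 and 5 give two applications.

- A nearly invariant recurrent model can be replaced by a sum-pooling network whose width is polynomial in the model's memory. The error is a constant times the model's sensitivity to order. A nearly invariant finite automaton is also close to a complex diagonal multiset automaton of quasi-polynomial size.
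- Every deterministic streaming approximation algorithm can be made to support deletions, using a few passes, polynomially more space, and a constant times the error.

Like Wagstaff et al. (2019), we measure a network by the number of values it pools and allow arbitrary functions between pooling steps. Our polynomial has large degree, so the result concerns expressivity rather than practical efficiency.

## 2 Definitions

Let $\Sigma$ be an alphabet of size $n$. A multiset is a vector $w\in\mathbb N^\Sigma$, and its *elements* are the individual occurrences of symbols. We write $|v|$ for the $\ell_1$ norm, $e_a$ for the unit vector of $a$, and $[x]$ for the multiset of a string $x$. For $G\subseteq\Sigma$, let $\mathbf 1_G$ be its indicator, $w|_G$ the restriction of $w$ to $G$, and $w(G)=\sum_{a\in G}w_a$. Vectors are compared coordinatewise. A *sample* from $w$ is the symbol of a uniformly random element, and samples are always independent.

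### 2.1 String automata

Throughout, $A$ is a deterministic automaton with start state $q_0$ and at most $2^s$ states, where $s\ge1$ is an integer. The state reached from $p$ on string $x$ is $p\cdot x$. We write $p\xrightarrow{v}q$ if $p\cdot x=q$ for some ordering $x$ of the multiset $v$.

**Definition 1.** Multisets $v$ and $v'$ are *confusable*, written $v\sim v'$, if $|v|=|v'|$ and there is a state $q$ with $q_0\xrightarrow{v}q$ and $q_0\xrightarrow{v'}q$. Let $\operatorname{dist}(v,v')$ be the least number of steps in a chain $v\sim\cdots\sim v'$.

This relation need not be transitive. But by appending a common suffix,

$$v\sim v'\ \text{ and }\ g\ge0\quad\Longrightarrow\quad v+g\sim v'+g. \tag{1}$$

**Example 1.** The algorithm of Misra and Gries (1982) with $c$ counters estimates every multiplicity within $|w|/(c+1)$. Its state depends on the order of the input. Multisets that it confuses differ by at most $2|w|/(c+1)$ in each coordinate. A long chain of confusions allows these errors to accumulate, which is why we need chains of constant length.

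### 2.2 Counting networks

**Definition 2.** A *counting network* of depth $L$ and width $P$ draws a random seed and then runs $L$ layers. Each layer computes $w(G_1),\ldots,w(G_P)$, where the sets $G_i\subseteq\Sigma$ are determined by the seed and the counts from earlier layers. The output is a function of the seed and all the counts.

This is a stacked DeepSets model. Each element is embedded in $\{0,1\}^P$ according to its symbol and the previously pooled vectors, and the embeddings are summed. For every seed, the network is exactly invariant to order.

Integer embeddings can be pooled one bit at a time. A single layer can also perform either of the following operations on $w$, or on any restriction of $w$, when $|w|\le k$.

- **Sampling.** For every $\zeta>0$, there is a random integer linear map, with $\operatorname{poly}(1/\zeta,\log nk)$ rows and bits per entry, whose value on $w\neq0$ yields a sample from $w$ up to total variation error $\zeta$. This is the $L_1$ sampler of Jowhari et al. (2011). (Binary search gives exact samples, but takes $O(\log n)$ layers.)
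- **Recovery.** If $|w|\le k_*$, then $\lceil2k_*\log_2(n+1)\rceil$ fixed counts determine $w$. Indeed, a random subset of $\Sigma$ gives different counts to two given multisets with probability at least $1/2$, and there are fewer than $(n+1)^{2k_*}$ pairs.

## 3 Simulation

**Theorem 1.** *Let $A$ be any deterministic automaton with at most $2^s$ states, let $k,B\ge2$ be integers, and let $0<\delta<1$. There is a counting network of depth $\lceil\log_Bk\rceil+1$ and width $\operatorname{poly}(s,B,\log nk,1/\delta)$ that, on every multiset $w$ with $|w|\le k$, outputs a multiset $\hat w$ satisfying*

$$\operatorname{dist}(w,\hat w)\le10$$

*with probability at least $1-\delta$.*

Taking $B=\Theta(\log k)$ gives depth $O(\log k/\log\log k)$.

The proof has two main ingredients. Given a stock of spare symbols, the effect of a small change to the input can be accounted for by a linear map (§3.1). And a short sample predicts the state exactly, up to a small change in the input (§3.2). To combine them, we obtain the stock from one half of the input while working on the other half (§3.3).

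The plan is in the spirit of the absorbing method (Rödl et al., 2006). Exceptional symbols are handled by repeated sampling and pruning, as in Clarkson (1995) and Kumar et al. (2013).

### 3.1 Small changes

A *slot* is a triple $(p,x,x')$, where $p$ is a state and $x,x'\in\Sigma^m$. A symbol $a$ *fits* the slot if there is a string $y\in\Sigma^m$ such that:

- $p\cdot y=p\cdot x$;
- $y$ has $a$ at one position, and $y_l\in\{x_l,x'_l\}$ at every other position $l$.

**Lemma 2.** *Fix a state $p$. If $a$ and the symbols of $x$ and $x'$ are samples from the same multiset, then $a$ fits $(p,x,x')$ with probability at least $1-s/m$.*

*Proof.* Choose a position $l$ uniformly, and let $x''$ be $x'$ with its $l$th symbol replaced by $a$. The pair $(x,x'')$ consists of $2m$ samples and is independent of $l$. We can generate it by drawing two samples for each position and letting a uniform $\omega\in\{0,1\}^m$ decide which ones go to $x$.

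Fix these samples, and put $\Phi(\omega)=p\cdot x$. Call a position *frozen* if every $\omega'$ with $\Phi(\omega')=\Phi(\omega)$ agrees with $\omega$ there. If $t$ positions are frozen, the value $\Phi(\omega)$ has probability at most $2^{-t}$. So the expected number of frozen positions is at most the entropy of $\Phi$, which is at most $s$. If $l$ is not frozen, some $\omega'$ gives the required string $y$. ∎

When $a$ fits a slot, fix one such $y$ and define the *price* of $a$ to be

$$\pi(a)=[x]-[y]+e_a .$$

This vector is supported on the symbols of $x$ and $x'$. Its entries lie in $[-m,m]$ and sum to $1$. Replacing $x$ by $y$ changes the multiset by $e_a-\pi(a)$ and leaves the resulting state unchanged.

A *track* over $Y\subseteq\Sigma$ is a sequence of slots $(p_t,x_t,x'_t)$, for $t=1,\ldots,K$, with strings in $Y^m$ and $p_{t+1}=p_t\cdot x_t$. Write $\pi_t$ for the prices at slot $t$. A symbol is *admissible* if it fits at least $K/2$ slots. A *loan* is a vector

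$$\ell=\sum_{t\in S}\bigl(e_{a_t}-\pi_t(a_t)\bigr),$$

where $S$ is a set of slots and $a_t$ fits slot $t$. The multisets $\sum_t[x_t]$ and $\sum_t[x_t]+\ell$ have the same size, and both can lead from $p_1$ to $p_{K+1}$.

The price of a symbol varies from slot to slot, and each slot can be used only once. Nevertheless, by borrowing extra copies of a symbol and returning them elsewhere, we can always trade it at one fixed price.

**Lemma 3.** *Consider a track of $K$ slots over $Y$, with $|Y|\le r$, and a set $T$ of admissible symbols. Suppose that the integer $M\ge1$ satisfies $2^M>(2mM+1)^r$ and $K\ge20M$. Then there is a linear map $h:\mathbb Z^T\to\mathbb Z^Y$, where each $h(e_a)$ is one of the prices of $a$, with the following property. For all $E,E'\in\mathbb Z^T$ with $|E|,|E'|\le K/(40M^2)$, there are loans $\ell,\ell'$ such that*

$$(E+\ell)-(E'+\ell')=h(E-E'),\qquad E+\ell\ge-mK\,\mathbf 1_Y .$$

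*Proof.* See Appendix A. ∎

### 3.2 Large changes

Suppose that we draw a short random string and run the automaton on it repeatedly. The next lemma says that a random half of the input can be edited slightly to reach exactly the same state, with exactly the same value of $h$.

**Lemma 4.** *Let $v$ be a multiset over $T$ of size $\kappa\ge1$, let $q$ be a state, and let $h:\mathbb Z^T\to\mathbb Z^Y$ be linear, with entries in $[-m,m]$ and $|Y|\le r$. Let $\xi$ be a string of $N$ samples from $v$, and put*

$$b=\lfloor\kappa/(2N)\rfloor,\qquad\Lambda=4^s(2mN+1)^r,$$

$$U=\{u\in\mathbb N^T:\ q\xrightarrow{u}q\cdot\xi^b,\ \ h(u)=b\,h([\xi])\}.$$

*For $0<\beta<1$, the following holds with probability at least $1-\beta$ over $\xi$. If $v^\circ$ keeps each element of $v$ independently with probability $1/2$, then*

$$\mathbb E\min_{u\in U}|v^\circ-u|\ \le\ \kappa\sqrt{\ln(\Lambda/\beta)/N}+2N^2+\sqrt\kappa .$$

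*Proof.* See Appendix B. ∎

Because $\ln\Lambda$ grows only logarithmically with $N$, the edit can be made small enough for Lemma 3.

### 3.3 General case

The network uses parameters $m$, $R$, $r=2mR$, $M$, $1/\alpha$, $N$, and $k_*$. They are fixed in Appendix C, and all are polynomial in $s$, $B$, $\log k$, and $1/\delta$.

Start with $\Sigma_1=\Sigma$. In phase $j$, let $w_j=w|_{\Sigma_j}$ and $k_j=|w_j|$. If $k_j\le k_*$, recover $z=w_j$, split it as $z^0+z^1$ by tossing a fair coin for each element, and stop. Otherwise, do the following.

1. Sample $R$ pairs of strings of length $m$ from $w_j$. Let $Y_j$ be the set of symbols in them.
2. Build a track of $K_j=\lfloor\alpha k_j\rfloor$ slots, each using an independently and uniformly chosen pair. It starts in the state where the previous track ended, or in $q_0$ if $j=1$. Let $T_j$ be the admissible symbols in $\Sigma_j$, let $h_j$ be given by Lemma 3, and set $\Sigma_{j+1}=\Sigma_j\setminus T_j$.
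3. Let $v_j=w|_{T_j}$. Pool $H_j=h_j(v_j)$, and sample a string $\xi_j$ of length $N$ from $v_j$. With $b_j=\lfloor|v_j|/(2N)\rfloor$, record
$$q_j=q_{j-1}\cdot\xi_j^{\,b_j},\qquad\sigma_j=b_j\,h_j([\xi_j]).$$

The network gives up if $k_{j+1}>k_j/B$. We call the recorded data the *summary*, and define the *stock*

$$C=\sum_j2mK_j\,\mathbf 1_{Y_j}.$$

**Definition 3.** A multiset *matches* the summary if it can be written as $w^0+w^1$, where $w^i=z^i+\sum_jv_j^i$ and $v^i_j\in\mathbb N^{T_j}$, so that the following hold for all $j$ and both $i\in\{0,1\}$.

- **(a)** $h_j(v_j^0+v_j^1)=H_j$.
- **(b)** There is $u_j^i\in\mathbb N^{T_j}$ with $q_{j-1}\xrightarrow{u_j^i}q_j$, $\ h_j(u_j^i)=\sigma_j$, and $|v_j^i-u_j^i|\le K_j/(40M^2)$.
- **(c)** There is a multiset $g^i\ge C$ with $w^i\sim g^i$.

**Proposition 5.** *With probability at least $1-\delta$, the network does not give up and its input matches the summary.*

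*Proof.* See Appendix C. ∎

**Proposition 6.** *If $w$ and $\hat w$ match the same summary, then $\operatorname{dist}(w,\hat w)\le10$.*

*Proof.* We first show how to exchange one half in three steps. Suppose that $v=\sum_jv_j$ and $v'=\sum_jv'_j$ both satisfy (b), with witnesses $u_j$ and $u'_j$. Put $E_j=v_j-u_j$ and $E'_j=v'_j-u'_j$. Since $h_j(u_j)=h_j(u'_j)$,

$$\Delta:=\sum_jh_j(v_j-v'_j)=\sum_jh_j(E_j-E'_j),$$

and hence $-C/2\le\Delta\le C/2$. We claim that

$$\operatorname{dist}(g+v,\ g+\Delta+v')\le3\qquad\text{for every multiset }g\ge C. \tag{2}$$

Take loans $\ell_j,\ell'_j$ from Lemma 3, and drop the subscript $j$ to denote a sum over all phases. The strings $x_t$ of all the tracks form one run from $q_0$, whose multiset is at most $C/2$. Both $g$ and $g+\Delta$ contain this multiset. So by (1),

$$g+v\sim g+v+\ell,\qquad g+\Delta+v'\sim g+\Delta+v'+\ell'.$$

By Lemma 3, the vector $g+E+\ell$ is nonnegative and equals $g+\Delta+E'+\ell'$. The two right-hand sides are therefore

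$$u+(g+E+\ell)\qquad\text{and}\qquad u'+(g+E+\ell).$$

Both $u$ and $u'$ can lead from $q_0$ through the states $q_1,q_2,\ldots$. They also have the same size, because the entries of $h_j(u_j)$ sum to $|u_j|$. Thus $u\sim u'$, and (1) gives (2).

Now decompose $w$ and $\hat w$ as in Definition 3, using hats for the latter. By (a), we can define

$$\Delta=\sum_jh_j(v_j^1-\hat v_j^1)=\sum_jh_j(\hat v_j^0-v_j^0).$$

Write $\approx$ for the three steps of (2). We apply it once with $g=g^0+z^1$ and once with $g=\hat g^1+z^0$:

$$w^0+w^1\ \sim\ g^0+w^1\ \approx\ g^0+\Delta+\hat w^1\ \sim\ g^0+\Delta+\hat g^1,$$

$$\hat w^0+\hat w^1\ \sim\ \hat w^0+\hat g^1\ \approx\ w^0+\Delta+\hat g^1\ \sim\ g^0+\Delta+\hat g^1 .$$

The single steps follow from (c) and (1), since $g^0+\Delta\ge0$ and $\hat g^1+\Delta\ge0$. So $w$ and $\hat w$ are each within five steps of the same multiset. ∎

*Proof of Theorem 1.* The network outputs the first multiset, in some fixed order, that matches the summary. Propositions 5 and 6 give correctness.

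One layer can pool $k_j$, the recovery counts for $w_j$, and the samples for step 1. The same layer can carry out step 3 of phase $j-1$. At most $\lceil\log_Bk\rceil$ phases are run in full, which gives the depth. Each layer needs $r+N$ samples, one recovery, and $O(rm)$ further counts, which gives the width. ∎

### 3.4 Depth

The depth in Theorem 1 is needed even to find the least symbol of the input. An automaton with $n+1$ states does this, and multisets that it confuses have the same least symbol.

**Proposition 7.** *Let $n=k\ge4$. A counting network of depth $L$ that finds the least symbol of every nonempty multiset of size at most $k$, with probability at least $2/3$, has width at least*

$$\frac{\lfloor(k/4)^{1/L}\rfloor}{72L^2\lceil\log_2(k+1)\rceil}.$$

In other words, polylogarithmic width requires depth $\Omega(\log k/\log\log k)$.

*Proof.* See Appendix D. ∎

## 4 Nearly Invariant Models

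Say that a function of strings, with values in a metric space, is *$\epsilon$-invariant* if its values on any two orderings of a multiset of size at most $k$ are within $\epsilon$.

### 4.1 As counting networks

A recurrent network whose state is stored in $s$ bits is a deterministic automaton with an output attached to each state.

**Corollary 8.** *If such a model is $\epsilon$-invariant, there is a counting network of depth $O(\log k/\log\log k)$ and width $\operatorname{poly}(s,\log nk,1/\delta)$ with the following property. On every multiset of size at most $k$, with probability at least $1-\delta$, its output is within $11\epsilon$ of the model's output on every ordering.*

*Proof.* Run the model on any ordering of $\hat w$. We can pass from any ordering of $w$ to this string by at most eleven reorderings, separated by replacements that preserve the final state. ∎

This covers weighted automata whose matrices have been trained to commute only approximately. Let $(\lambda,\mu,\rho)$ be a complex-weighted automaton with $d$ states, whose initial vector, transition matrices, and final vector have Euclidean operator norm at most $1$. Suppose that its string weights are $\epsilon$-invariant, with $0<\epsilon\le1$.

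Put $\zeta=\epsilon/23$. At each step, round the real and imaginary parts of the forward weights toward zero, to multiples of $\zeta/((k+1)\sqrt{2d})$. This changes each string weight by at most $\zeta$ and uses $O(d\log(dk/\epsilon))$ bits. So a counting network of width $\operatorname{poly}(d,\log(nk/\epsilon),1/\delta)$ has error at most $11(\epsilon+2\zeta)+\zeta=12\epsilon$.

### 4.2 As diagonal automata

We can also remove the depth and the randomness, and obtain the representation of DeBenedetto and Chiang (2020).

**Corollary 9.** *Let a deterministic automaton with $d$ states and outputs in $[0,1]$ be $\epsilon$-invariant, with $0<\epsilon\le1/2$. There is a complex diagonal multiset automaton with $\exp(\operatorname{poly}(\log(dnk/\epsilon)))$ states, whose diagonal transition weights have modulus $1$, that is within $12\epsilon$ of it on all strings of length at most $k$.*

*Proof.* Take the median of $O(\log(1/\epsilon))$ copies of the network from Corollary 8 with $\delta=1/3$. This fails with probability at most $\epsilon/2$, so its expected output has error at most $11.5\epsilon$.

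There are at most $(n+1)^k$ inputs. By Hoeffding's inequality, as in Newman (1991), the average over some $O(k\log(n+1)/\epsilon^2)$ fixed seeds is within $\epsilon/2$ of the expectation on all of them.

For a fixed seed, suppose that the network computes $P$ counts in total. Its output is a linear combination of at most $(k+1)^P$ products of $P$ indicators of the form

$$\mathbb 1[w(G)=c]=\frac1{k+1}\sum_{\omega^{k+1}=1}\omega^{-c}\,\omega^{w(G)} .$$

Expanding gives at most $(k+1)^{2P}$ terms. Each is the weight computed by a one-state automaton whose transition weights are roots of unity. Take the direct sum over all terms and seeds. ∎

## 5 Streams with Deletions

In a *turnstile* stream, elements are both inserted and deleted. We require only that the final vector $w$ be nonnegative, with $|w|\le k$.

Li et al. (2014), Ai et al. (2016), and Hosseini et al. (2019) derive linear sketches from algorithms that already support deletions or modular updates. Kallaugher and Price (2020) show the limits of that equivalence. For insertion-only algorithms, Feldman et al. (2010) obtain a general merge operation when the function is computed exactly, but this operation is not a sum.

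As in Li et al. (2014), our algorithms are nonuniform, and space means the number of bits stored between updates.

**Corollary 10.** *Let $f$ map multisets to a metric space. Suppose that a deterministic one-pass insertion-only algorithm using $s$ bits approximates $f$ within $\epsilon$ on all streams of length at most $k$. Then, for every integer $B\ge2$, a randomized turnstile algorithm using $\lceil\log_Bk\rceil+1$ passes and $\operatorname{poly}(s,B,\log nk)$ bits approximates $f$ within $20\epsilon$ with probability at least $2/3$. Each of its passes computes a linear sketch.*

*Proof.* View the given algorithm as an automaton, adding a position counter if needed. If $v\sim v'$, then $f(v)$ and $f(v')$ are within $\epsilon$ of the same output, and so within $2\epsilon$ of each other. Apply Theorem 1 with $\delta=1/4$ and return $f(\hat w)$.

Each pass evaluates one layer, maintaining its counts modulo $k+1$. As in Corollary 9, a list of $O(k\log(n+1))$ seeds suffices, so only an index into that list is stored. ∎

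Applied to $\log f$, this turns a $(1+\epsilon)$-approximation into a $(1+\epsilon)^{20}$-approximation. Read in the other direction, it turns lower bounds for multi-pass turnstile algorithms into lower bounds for deterministic insertion-only algorithms, up to a polynomial.

## 6 Conclusion

We have shown that sum pooling simulates any deterministic finite-memory computation on unordered data, with polynomial overhead in pooled width and a constant factor in error. The computation itself may depend on order in any way.

Three questions remain. First, our chain passes through multisets other than the input, so the automaton must be accurate on all multisets of the given size. Finding a state reached by some ordering of the input itself would remove this requirement. Second, we have not treated randomized automata. Third, we do not know when the maps between pooling steps can be computed efficiently.

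## A Proof of Lemma 3

We use the pigeonhole principle for equal subset sums, as in Eisenbrand and Shmonin (2006).

Fix $a\in T$, and let $S_a$ be the set of slots that it fits. A *representation* of a vector is an expression of it as

$$\sum_{t\in S^+}\pi_t(a)-\sum_{t\in S^-}\pi_t(a),$$

where $S^+,S^-\subseteq S_a$ are disjoint, $|S^+|=|S^-|+1$, and $|S^+|+|S^-|\le2M$. Call a vector *robust* if, for every set of at most $K/(10M)$ slots, it has a representation that avoids that set.

We claim that some price $\pi_t(a)$ is robust. Otherwise, each $t\in S_a$ has a set $X_t$ of at most $K/(10M)$ slots that meets every representation of $\pi_t(a)$. Form a graph on $S_a$ by joining $t$ to every other member of $X_t\cap S_a$. Its average degree is at most $K/(5M)$. By Turán's theorem, it has an independent set of size at least

$$\frac{K/2}{K/(5M)+1}\ge2M .$$

Arrange $2M$ members of this set into $M$ pairs. There are $2^M$ ways to choose one slot from each pair, and the sum of the chosen prices takes at most $(2mM+1)^r$ values. So two choices have the same sum. Cancelling their common slots leaves two disjoint nonempty sets with equal sizes and equal sums. Solving for one term $\pi_t(a)$ gives a representation that uses only other members of the independent set. It avoids $X_t$, which is a contradiction.

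Define $h(e_a)$ to be a robust price of $a$. Given $E$ and $E'$, write $E$ and $-E'$ separately as sums of $|E|$ and $|E'|$ signed unit vectors. There are at most $K/(20M^2)$ terms. For each term $\pm e_a$ in turn, choose a representation of $h(e_a)$ that avoids all slots chosen earlier. This is possible because at most $K/(10M)$ slots are ever chosen. Assign $a$ to its slots, and distribute them as follows.

- For a term $+e_a$, put $S^-$ in $\ell$ and $S^+$ in $\ell'$.
- For a term $-e_a$, put $S^+$ in $\ell$ and $S^-$ in $\ell'$.

A term $\pm e_a$, together with its slots, contributes exactly $\pm h(e_a)$ to $E-E'+\ell-\ell'$. This proves the equation.

For every term $-e_a$ of $E$, the loan $\ell$ assigns $a$ to at least one slot, which cancels that term. The remaining negative contributions to $E+\ell$ come from at most $K$ prices, each at most $m\mathbf 1_Y$. This proves the inequality. ∎

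## B Proof of Lemma 4

This is an application of the blowing-up lemma (Marton, 1986). Give $T^N$ the distribution of $N$ samples from $v$. For each state $p$, let

$$F_p=\{x\in T^N:\ p\cdot x=p\cdot\xi,\ \ h([x])=h([\xi])\}.$$

Each $F_p$ contains $\xi$. It also belongs to a fixed family of at most $\Lambda$ sets, indexed by two states and a value of $h$. The probability that $\xi$ lies in a member of this family of measure less than $\beta/\Lambda$ is at most $\beta$. Assume that it does not.

Let $D$ be the expected Hamming distance from a random string to $F_p$. Changing one symbol changes this distance by at most $1$. The bounded differences inequality (McDiarmid, 1989) therefore gives

$$\beta/\Lambda\le\Pr[F_p]\le e^{-2D^2/N},$$

so $D\le\sqrt{N\ln(\Lambda/\beta)}$.

List the elements of $v^\circ$ in random order, followed by the other elements of $v$ in random order. The result is a uniformly random ordering of $v$. Its prefix of length $bN$ differs from $v^\circ$, as a multiset, by $\bigl||v^\circ|-bN\bigr|$. This has expectation at most $\sqrt\kappa+N$.

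Cut the prefix into $b$ blocks of length $N$. Each block is distributed as $N$ samples conditioned on no element being repeated, so its law is within total variation $N^2/\kappa$ of the product law. Replace block $t$ by a nearest string in $F_p$, where $p=q\cdot\xi^{t-1}$. The multiset of the resulting string lies in $U$.

Each replaced symbol changes the multiset by at most $2$. The expected change is thus at most

$$2b\left(\sqrt{N\ln(\Lambda/\beta)}+N^3/\kappa\right)\le\kappa\sqrt{\ln(\Lambda/\beta)/N}+N^2 .$$

Adding the two estimates proves the lemma. ∎

## C Proof of Proposition 5

**Parameters.** Let $J=\lceil\log_Bk\rceil$ and $\beta=1/\lceil7J/\delta\rceil$. Set

$$m=\frac{4sB}\beta,\qquad R=\lceil m^2\ln(2^s/\beta)\rceil,\qquad r=2mR,$$

$$m'=\frac{16rs}\beta,\qquad\alpha=\frac\beta{512\,J\,m\,m'^2r^2}.$$

Let $M$ be the least positive integer with $2^M>(2mM+1)^r$, and put $\eta=\alpha\beta/(80M^2)$. Let $N$ be the least positive integer with $\sqrt{\ln(\Lambda/\beta)/N}\le\eta/2$, where $\Lambda$ is as in Lemma 4. Finally, let $k_*$ be the least integer such that $k_*\ge20M/\alpha$ and $2N^2+\sqrt t\le\eta t/2$ for all $t\ge k_*$.

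All these quantities are polynomially bounded. In every phase with $k_j>k_*$, we have $K_j\ge20M$ and $K_j\ge\alpha k_j/2$.

Run the samplers with total variation error $\delta/(7J(r+N))$. At a total cost of $\delta/7$, we may then assume that all samples are exact. We show that each phase contributes at most $6\beta$ to the failure probability, which suffices because $6\beta J\le6\delta/7$.

**Progress.** Condition on the phases before $j$. For a state $p$ and a sampled pair $(x,x')$, consider the fraction of elements of $w_j$ whose symbols do not fit $(p,x,x')$. By Lemma 2, its expectation is at most $s/m$. By Hoeffding's inequality, its average over the $R$ pairs is at most $2s/m$ for all states $p$ simultaneously, except with probability $2^se^{-2R/m^2}\le\beta$.

Suppose that this holds. Each slot chooses its pair independently of its state, so in expectation at most a $2s/m$ fraction of $w_j$ fails to fit it. An inadmissible symbol fails at more than half of the slots. Hence

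$$\mathbb E[k_{j+1}/k_j]\le4s/m=\beta/B.$$

By Markov's inequality, the network gives up in this phase with total probability at most $2\beta$.

**The two halves.** The following experiment is used only in the analysis. For each phase $j$ in order, perform $4mrK_j$ *trials*. A trial makes $4m'$ independent uniform draws from the elements of $w_j$ and tosses a fair coin for each draw.

Give each element of $w$ a *side* in $\{0,1\}$. This is the coin of its first draw, or a fresh coin if it is never drawn. Let $w^i$ consist of the elements on side $i$, and put $v_j^i=w^i|_{T_j}$.

Given the network's samples and tracks, the sides are independent fair coins. So we may identify the network's split of $z$ with the split by sides. Condition (a) holds by construction.

**Condition (b).** Apply Lemma 4 to $v_j$, $h_j$, and $q_{j-1}$. Except with probability $\beta$ over $\xi_j$, the expected distance from each $v_j^i$ to the corresponding set $U$ is at most

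$$\eta k_j\le\beta K_j/(40M^2).$$

By Markov's inequality on both sides, (b) fails in phase $j$ with probability at most $3\beta$.

**Condition (c).** Call a trial *void* if either coin value appears fewer than $m'$ times in it, or if one of its draws repeats an element drawn earlier, in this or any previous trial. Condition on the network's phases before $j$, and consider a trial of phase $j$.

By Chebyshev's inequality, the coins make it void with probability at most $1/m'$. Each phase $j'\le j$ makes at most $16mm'r\alpha k_{j'}$ draws, uniformly from $k_{j'}$ elements. So a given draw is a repeat with probability at most $16Jmm'r\alpha$. Altogether, the trial is void with probability at most

$$1/m'+64Jmm'^2r\alpha=1/m'+\beta/(8r).$$

Fix a side $i$. For a trial that is not void, let $x$ be the string of its first $m'$ draws with coin $i$. Let $p$ be the state reached from $q_0$ on the concatenation of these strings from all earlier trials that are not void. Say that the trial *offers* a symbol $a$ if it is not void and there is a string $y$ of length $m'$ that contains $a$ and satisfies $p\cdot y=p\cdot x$.

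Let $a$ be one of the $r$ samples taken by the network in step 1 of phase $j$. It is independent of all trials up to and including phase $j$. Given the earlier trials and the current coins, and provided there are enough coins of value $i$, the first $m'$ draws with that coin are also independent samples from $w_j$. Apply Lemma 2 with length $m'$ and an auxiliary random string $x'$. The trial fails to offer $a$ with probability at most

$$\frac{s+1}{m'}+\frac\beta{8r}\le\frac\beta{4r}.$$

By Markov's inequality, fewer than half of the trials of phase $j$ offer $a$ with probability at most $\beta/(2r)$. So, except with probability $\beta$, every symbol of $Y_j$ is offered by at least $2mrK_j$ trials on each side.

Suppose that this holds in every phase. We can then greedily assign $2mK_j$ trials of phase $j$ to each symbol of $Y_j$, with no trial assigned twice. The strings $x$ of the trials that are not void use distinct elements of $w^i$, so their concatenation is a prefix of an ordering of $w^i$. In each assigned trial, replace $x$ by the corresponding $y$. The new string has the same length and reaches the same state, and its multiset $g^i$ contains $C$. This proves (c).

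The failure probabilities in each phase total $2\beta+3\beta+\beta=6\beta$. ∎

## D Proof of Proposition 7

We use round elimination (Miltersen et al., 1998; Sen and Venkatesh, 2008). Put $b=\lfloor(k/4)^{1/L}\rfloor$.

We define two-player games $\Gamma_l$ with random inputs. Each player's input determines a vector in $\{-1,0,1\}^{2b^l}$, and the sum of the two vectors is nonnegative and nonzero. The goal is to find the parity of the index of its first nonzero coordinate. The players exchange $l$ messages, beginning with the first player, and the last recipient answers.

In $\Gamma_0$, the first player holds $0$ and must answer. The second holds $e_1$ or $e_2$, uniformly at random. The error is $1/2$.

For $\Gamma_l$, draw $b$ independent instances of $\Gamma_{l-1}$ and a uniform index $i$.

- The first player receives the second player's inputs $X_1,\ldots,X_b$ from all instances. Her vector is the concatenation of their vectors.
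- The second player receives $i$, the inputs $X_{<i}$, and the other input of instance $i$. His vector cancels hers in the blocks before $i$, equals his own vector in block $i$, and is all ones afterward.

Blocks have even length, so the answer is that of instance $i$.

Consider a deterministic protocol whose first message $Z$ has at most $c$ bits. Then $\sum_iI(X_i;Z\mid X_{<i})\le c$. By Pinsker's inequality, conditioning on $X_{<i}$ and $Z$ changes the law of instance $i$ by at most $\sqrt{c/b}$ in total variation, on average.

Fix values of $i$, $X_{<i}$, and $Z$ for which the conditional error plus this distance is at most its average. Let the first player sample $X_{>i}$ from its conditional law, and then fix her coins. This gives a protocol for $\Gamma_{l-1}$ whose error is larger by at most $\sqrt{c/b}$. Repeating $L$ times shows that error $1/3$ on $\Gamma_L$ requires $L\sqrt{c/b}\ge1/6$, where $c$ bounds the length of every message.

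In $\Gamma_L$, the sum of the vectors is a multiset of size at most $4b^L\le k$. A network of depth $L$ and width $P$ gives a protocol in which message $l$ contains the totals for layer $l-1$ and the sender's contributions to layer $l$, all modulo $k+1$. Fix the network's seed to preserve its average success probability. Thus

$$2P\lceil\log_2(k+1)\rceil\ge b/(36L^2).\qquad∎$$
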